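# A sharp growth condition for summable errors in proximal algorithms for variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexact proximal algorithms with proximal distances are usually analysed under two error conditions: summability, and a second condition involving the iterates. We study when the first implies the second. Let $R(t)$ be the radius of the $t$-sublevel set of the induced distance about a Minty point $z$. Under a strengthened three-point inequality, which Bregman distances satisfy, the implication holds whenever $\int^\infty dt/R(t)=\infty$. Earlier results require $R(t)=O(t)$. For Bregman distances in dimension $n\ge2$, our condition is also necessary in the class of continuous mappings with Minty point $z$, and the integral gives the exact threshold for the total error. For pseudomonotone mappings, necessity depends on the dimension. It holds in the plane at interior solutions. In each odd dimension $n\ge3$ we construct a Bregman distance on $\mathbb R^n$ that violates the condition, although summable errors and bounded proximal parameters give convergence for every continuous pseudomonotone mapping with a zero.

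## 1. INTRODUCTION

Let $C\subset\mathbb R^n$ be nonempty, open and convex, and let $T:\mathbb R^n\rightrightarrows\mathbb R^n$. The variational inequality problem (VIP) asks for $x^*\in\bar C$ and $y^*\in T(x^*)$ with

$$\langle y^*,x-x^*\rangle\ge0\qquad\forall x\in\bar C. \tag{1.1}$$

Its applications to optimization, complementarity and equilibrium models are described in Facchinei and Pang [10].

Given a proximal distance $d$ with induced distance $H$, in the sense of Auslender and Teboulle [2], the inexact proximal method computes $x^k\in C$ and $u^k\in T(x^k)$ such that

$$u^k+\lambda_k\nabla_1d(x^k,x^{k-1})=e^k. \tag{1.2}$$

The usual requirements on the errors go back to Eckstein [9]:

$$E:=\sum_{k\ge1}\frac{\|e^k\|}{\lambda_k}<\infty, \tag{1.3}$$

$$\sum_{k\ge1}\frac{|\langle e^k,x^k\rangle|}{\lambda_k}<\infty. \tag{1.4}$$

Condition (1.3) can be enforced by tolerances fixed in advance, whereas (1.4) depends on the iterates.

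For the Euclidean distance (1.4) is not needed. See Rockafellar [16] for monotone mappings, and Brito, Lara and Yuan [7] for mappings that are monotone only with respect to their zeros. Kaplan and Tichatschke [11] removed (1.4) for Bregman distances that grow at least linearly in the second argument. Papa Quiroz, Mallma Ramirez and Oliveira [13] extended this to proximal distances, for pseudomonotone and quasimonotone mappings, under the condition

**(Iix)** for each $z\in\bar C$ there are $\alpha,c>0$ with $H(z,x)+c\ge\alpha\|z-x\|$ for all $x\in C$.

This is the weakest such condition on $H$ that we know of. Other works use relative error criteria [8, 17] or weight the errors by the norms of the iterates [18]. Reem and Reich [14] showed that, for fully Legendre kernels, Eckstein's iterates exist whatever the errors are.

We ask which distances really allow (1.4) to be deleted. Put

$$R_z(t)=\sup\{\|x-z\|:x\in C,\ H(z,x)\le t\},\qquad I_z(x^0)=\int_{H(z,x^0)}^\infty\frac{dt}{R_z(t)}. \tag{1.5}$$

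Condition (Iix) says that $R_z(t)=O(t)$. Our results, in which $z$ is a Minty point of $T$ (Definition 2.1), are as follows.

- If the three-point inequality holds in the strengthened form (Ix), with constant $\gamma>0$, the iterates are bounded whenever $E<\gamma I_z(x^0)$. Thus (1.3) implies (1.4) when the integral diverges (Theorem 4.1). Without (Ix) this is false, but $\liminf R_z(t)/t<\infty$ still suffices.
- For Bregman distances, $n\ge2$ and $x^0\ne z$, the number $I_z(x^0)$ is exactly the infimum of $E$ over all unbounded runs of mappings with Minty point $z$. If $n=2$ and $z\in C$, pseudomonotone mappings give the same infimum (Theorem 4.5 and Corollary 4.6).
- For every $n\ge2$ we give a fully Legendre kernel on $\mathbb R^n$ for which the integral converges. With this kernel, (1.4) cannot be deleted for continuous pseudomonotone mappings with a zero when $n=2$, but it can when $n$ is odd (Theorem 5.2). The difference comes from the hairy ball theorem.

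Divergence of the integral is an Osgood condition, as in Bihari's inequality [4]. That inequality does not apply directly, because the standard estimate for (1.2) is implicit in $x^k$; Example 4.4 shows that the obstacle is real. Measuring the gaps between level sets through extremal gradients is an idea used, with the smallest gradient in place of the largest, by Bolte et al. [5]. Building convex functions from prescribed nested sets is classical; see Bolte and Pauwels [6].

Section 2 collects the tools and Section 3 states the algorithm. Section 4 proves the sufficient and the necessary conditions. Section 5 treats odd dimensions, and Section 6 lists the cases left open.

## 2. BASIC RESULTS

We write $\|\cdot\|$ for the Euclidean norm, $S^{n-1}$ for the unit sphere and $G(T)$ for the graph of $T$.

**Definition 2.1.** The mapping $T$ is *pseudomonotone* if $\langle v,x-y\rangle\ge0$ implies $\langle u,x-y\rangle\ge0$ for all $(x,u),(y,v)\in G(T)$. It is *quasimonotone* if the same conclusion follows from $\langle v,x-y\rangle>0$. A point $z\in\bar C$ is a *Minty point* of $T$ if $\langle u,x-z\rangle\ge0$ for all $x\in C$ and $u\in T(x)$.

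Every solution of a pseudomonotone (VIP) is a Minty point. So is a solution of a quasimonotone (VIP) with $y^*\neq0$, since (1.1) is then strict on the open set $C$. These are the two settings of [13].

**Lemma 2.2.** *Let $n$ be odd, and let $T$ be locally bounded with closed graph and nonempty convex values. For any $z\in\mathbb R^n$ and $\mu>0$ there are $\nu\in S^{n-1}$ and $\alpha\in\mathbb R$ with $\alpha\nu\in T(z+\mu\nu)$.*

*Proof.* Suppose not, and let $\Pi_\nu$ be the projection onto $\nu^\perp$. The compact convex set $\Pi_\nu T(z+\mu\nu)$ misses $0$. Hence some vector $a$ satisfies $\langle\Pi_\nu a,v\rangle>0$ for all $v\in T(z+\mu\nu)$. By upper semicontinuity the same $a$ works near $\nu$. A partition of unity gives a continuous tangent field $\Pi_\nu a(\nu)$ on $S^{n-1}$ without zeros. No such field exists for odd $n$ [12]. ∎

### 2.1. Proximal distances

**Definition 2.3** ([2, 13]). A function $d:\mathbb R^n\times\mathbb R^n\to[0,\infty]$ is a *proximal distance* on $C$ if, for every $y\in C$:

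- $d(\cdot,y)$ is proper, lower semicontinuous, convex and coercive, and $d(y,y)=0$;
- $d(\cdot,y)$ is strictly convex and continuously differentiable on $C$;
- its domain lies in $\bar C$, and its subdifferential has domain $C$.

We write $(d,H)\in\mathcal F(\bar C)$ if, moreover, $H:\bar C\times C\to[0,\infty)$ satisfies, for all $a,b\in C$ and $c\in\bar C$:

**(Ii)** $H(a,a)=0$;

**(Iii)** $\langle c-b,\nabla_1d(b,a)\rangle\le H(c,a)-H(c,b)$;

**(Iiv)** $H(c,\cdot)$ has bounded sublevel sets.

We also use a known strengthening of (Iii), see [1, 8]:

**(Ix)** for some $\gamma\in(0,1]$ and all such $a,b,c$,
$$\langle c-b,\nabla_1d(b,a)\rangle\le H(c,a)-H(c,b)-\gamma H(b,a).$$

Let $D_h(c,b)=h(c)-h(b)-\langle\nabla h(b),c-b\rangle$, and recall the identity

$$\langle\nabla h(b)-\nabla h(a),b-c\rangle=D_h(c,b)-D_h(c,a)+D_h(b,a). \tag{2.1}$$

By a *Bregman distance* we mean a pair in $\mathcal F(\bar C)$ with $d=H=D_h$. It satisfies (Ix) with $\gamma=1$. By Definition 2.3 its kernel is *essentially smooth*, meaning that $\|\nabla h(x)\|\to\infty$ as $x$ tends to a boundary point of $C$. The logarithmic-quadratic distance of [3] also satisfies (Ix) when its quadratic weight exceeds its logarithmic weight.

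In the standard examples $H$ has the form $D_h$ even when $d$ does not. The following auxiliary lemma lets us use this form in general.

**Lemma 2.4.** *Let $(d,H)\in\mathcal F(\bar C)$. There is a closed convex function $h$ with domain $\bar C$, strictly convex and continuously differentiable on $C$, such that $H(c,b)=D_h(c,b)+\kappa(c)$, where $\kappa\ge0$ and $\kappa=0$ on $C$. If the closed ball of radius $\varrho$ about $b$ lies in $C$, then for all $a\in C$*

$$\varrho\,\|\nabla_1d(b,a)-\nabla h(b)+\nabla h(a)\|\le H(b,a)\le\|\nabla h(b)-\nabla h(a)\|\,\|b-a\|. \tag{2.2}$$

*Proof.* Let $S(c;b,a)\ge0$ be the right side of (Iii) minus its left side. The function $L(c)=S(c;b,a)+S(c;a,b)$ is affine and nonnegative on $\bar C$. For fixed $a$,
$$L(a)=\langle b-a,\nabla_1d(b,a)\rangle=o(\|b-a\|)\qquad(b\to a),$$
because $\nabla_1d(a,a)=0$. Given $c\in\bar C$, write $a=\vartheta c+(1-\vartheta)c'$ with $c'\in C$ and $0<\vartheta<1$. Then $S(c;b,a)\le L(a)/\vartheta=o(\|b-a\|)$.

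Suppose that $c_i\in\bar C$, $\sum\mu_i=0$ and $\sum\mu_ic_i=0$. Then
$$\sum\mu_i\,[H(c_i,a)-H(c_i,b)]=\sum\mu_iS(c_i;b,a)=o(\|b-a\|).$$
So $\sum\mu_iH(c_i,\cdot)$ has derivative zero everywhere and is constant. Fixing $a_0\in C$, we conclude that $\ell_b=H(\cdot,a_0)-H(\cdot,b)$ is affine for each $b$. It minorizes $H(\cdot,a_0)$, with equality at $b$.

On $\bar C$ put $h=\sup_b\ell_b$ and $\kappa=H(\cdot,a_0)-h$. For $b$ near $a$ we have $2a-b\in C$, so
$$0\le h(b)-\ell_a(b)=H(b,a)=S(b;b,a)\le2L(a)=o(\|b-a\|).$$
Thus $h$ is differentiable, hence $C^1$, on $C$, and $H=D_h+\kappa$.

By (Iii) and (2.1), $\langle c-b,\nabla_1d(b,a)-\nabla h(b)+\nabla h(a)\rangle\le H(b,a)$ for all $c\in C$. This gives the first inequality in (2.2). The second follows from (2.1) with $c=a$.

Finally, $H(b,a)=0$ implies $\nabla h(b)=\nabla h(a)$, then $\nabla_1d(b,a)=0$ by (2.2), and then $b=a$. So $h$ is strictly convex on $C$. ∎

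We call $h$ the *kernel* of the pair. The term $\kappa$ affects neither our conditions nor $I_z(x^0)$, so from now on $H=D_h$.

### 2.2. The growth condition

**Definition 2.5.** A pair $(d,H)\in\mathcal F(\bar C)$ satisfies the *Osgood condition* at $z\in\bar C$ if

$$\int_1^\infty\frac{dt}{R_z(t)}=\infty. \tag{$O_z$}$$

**Remark 2.6.** Condition $(O_z)$ implies $(O_{z'})$ for every $z'\in C$. To see this, write $z'=\vartheta z+(1-\vartheta)z''$ with $z''\in C$ and $0<\vartheta<1$. The function $\vartheta H(z,\cdot)+(1-\vartheta)H(z'',\cdot)-H(z',\cdot)$ is a constant $K$. Therefore $R_{z'}(t)\le R_z((t+K)/\vartheta)+\|z-z'\|$.

**Lemma 2.7.** *Let $z\in\bar C$ and $b=z+\ell\omega\in C$, with $\ell>0$ and $\|\omega\|=1$.*

*a) The function $v(s)=H(z,z+s\omega)$ is continuous and strictly increasing on $(0,\ell]$. Moreover $v(0+)=0$ and $s\le R_z(v(s))$.*

*b) If $a\in C$ and $H(z,a)<H(z,b)$, then*

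$$\int_{H(z,a)}^{H(z,b)}\frac{dt}{R_z(t)}\le\frac{H(z,b)-H(z,a)+H(b,a)}{\|b-z\|}. \tag{2.3}$$

*Proof.* a) The function $\phi(s)=h(z+s\omega)$ is continuous on $[0,\ell]$, and $v(s)=\phi(0)-\phi(s)+s\phi'(s)$. Hence $dv=s\,d\phi'$ in the Stieltjes sense. Since $v\ge0$ and $s\phi'(s)\le\phi(2s)-\phi(s)$ for small $s$, we get $v(0+)=0$. The last inequality follows from the definition of $R_z$.

b) Take $s_0$ with $v(s_0)>H(z,a)$. Identity (2.1), with $z+s_0\omega$ in place of $b$ and $c=z$, shows that $\phi'(s_0)\ge\langle\nabla h(a),\omega\rangle$. Therefore
$$\int_{v(s_0)}^{v(\ell)}\frac{dt}{R_z(t)}=\int_{s_0}^{\ell}\frac{s\,d\phi'(s)}{R_z(v(s))}\le\phi'(\ell)-\phi'(s_0)\le\langle\nabla h(b)-\nabla h(a),\omega\rangle .$$
By (2.1), the last term is the right side of (2.3). Now let $v(s_0)\downarrow H(z,a)$. ∎

## 3. INEXACT PROXIMAL METHOD

Fix $(d,H)\in\mathcal F(\bar C)$. We consider infinite runs of the algorithm of [13].

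**Inexact algorithm**

**Initialization:** Choose $x^0\in C$ and parameters $\lambda_k>0$.

**Main steps:** For $k\ge1$, compute $x^k\in C$ and $u^k\in T(x^k)$ satisfying (1.2).

We put $\varepsilon_k=\|e^k\|/\lambda_k$ and refer to the following assumptions.

**(H1)** The iterates exist for all $k$.

**(H2)** $T$ has a Minty point $z\in\bar C$.

**(H3)** $T$ is locally bounded and has closed graph.

Under (H1) and (H2), multiplying (1.2) by $x^k-z$ gives

$$H(z,x^k)-H(z,x^{k-1})+\gamma H(x^k,x^{k-1})\le\frac{\langle e^k,x^k-z\rangle}{\lambda_k}\le\varepsilon_k\|x^k-z\|, \tag{3.1}$$

where $\gamma=0$ if (Ix) is not assumed. The standard quasi-Fejér argument now reduces our question to boundedness.

**Proposition 3.1.** *Assume (H1), (H2) and (1.3).*

*a) Condition (1.4) holds if and only if $\{x^k\}$ is bounded.*

*b) Assume also that (Ix) and (H3) hold, $h$ is essentially smooth, $z\in C$, $\sup\lambda_k<\infty$, and every zero of $T$ in $C$ is a Minty point. If $\{x^k\}$ is bounded, it converges to a zero of $T$.*

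*Proof.* a) Boundedness and (1.3) give (1.4). Conversely, (1.3), (1.4) and (3.1) bound $H(z,x^k)$, and (Iiv) applies.

b) Summing (3.1), we see that $H(z,x^k)$ is bounded and $H(x^k,x^{k-1})\to0$. With $p=\nabla h(x)$ we have $H(z,x)=h(z)+h^*(p)-\langle z,p\rangle$, which is coercive in $p$ because $z\in C$. So $\{\nabla h(x^k)\}$ is bounded, and the iterates lie in a compact subset of $C$.

It follows that $x^k-x^{k-1}\to0$, and then $u^k\to0$ by (1.2) and (2.2). A cluster point $\bar x$ is thus a zero of $T$, hence a Minty point. By (3.1) at $\bar x$, the sequence $H(\bar x,x^k)$ converges. Its limit is $0$, so $x^k\to\bar x$. ∎

## 4. CONVERGENCE RESULTS

### 4.1. Sufficient conditions

**Theorem 4.1.** *Let $(d,H)\in\mathcal F(\bar C)$ satisfy (Ix), and assume (H1) and (H2). Then*

$$\int_{H(z,x^0)}^{H(z,x^k)}\frac{dt}{R_z(t)}\le\frac1\gamma\sum_{i=1}^k\varepsilon_i\qquad\text{for all }k. \tag{4.1}$$

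*In particular, $\{x^k\}$ is bounded if $E<\gamma I_z(x^0)$. Under $(O_z)$, condition (1.3) implies (1.4).*

*Proof.* Suppose that $H(z,x^i)>H(z,x^{i-1})$. Since $\gamma\le1$, inequality (3.1) gives
$$\gamma\,[H(z,x^i)-H(z,x^{i-1})+H(x^i,x^{i-1})]\le\varepsilon_i\|x^i-z\|.$$
By (2.3), the integral of $1/R_z$ from $H(z,x^{i-1})$ to $H(z,x^i)$ is at most $\varepsilon_i/\gamma$. For the other indices this integral is nonpositive. Summation gives (4.1).

If $E<\gamma I_z(x^0)$, then (4.1) bounds $H(z,x^k)$. The remaining claims follow from (Iiv) and Proposition 3.1 a). ∎

For $d=H=\frac12\|x-y\|^2$, inequality (4.1) is the classical bound $\|x^k-z\|\le\|x^0-z\|+\sum_{i\le k}\varepsilon_i$.

**Example 4.2.** Let $C=\mathbb R^n_{++}$ and $h(x)=\sum_i\varphi(x_i)$, where $\varphi$ is continuous on $[0,\infty)$ and $\varphi'$ is an increasing homeomorphism of $(0,\infty)$ onto $\mathbb R$. Given $z\in\bar C$, fix $m>\max_iz_i$ and define $s(t)\ge m$ by $D_\varphi(m,s(t))=t$. Then $R_z(t)\le\sqrt n\,s(t)$, and
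$$\int_0^\infty\frac{dt}{s(t)}=\int_m^\infty\Big(1-\frac ms\Big)\,d\varphi'(s)=\infty .$$
So $(O_z)$ holds at every $z$, however slowly $\varphi'$ grows. If $\varphi''(s)=1/(s\log(e+s))$, then $D_\varphi(0,s)\sim s/\log s$ and (Iix) fails.

Without (Ix), linear growth is needed only along a sequence of levels.

**Proposition 4.3.** *Let $(d,H)\in\mathcal F(\bar C)$, and assume (H1), (H2) and (1.3). If $\liminf_{t\to\infty}R_z(t)/t<\infty$, then $\{x^k\}$ is bounded.*

*Proof.* Put $V_k=H(z,x^k)$. Suppose that $V_k>V_{k-1}$, and use the notation of Lemma 2.7 with $b=x^k$. By (1.2) and (H2), $\langle\nabla_1d(x^k,x^{k-1}),\omega\rangle\le\varepsilon_k$. By convexity the same bound holds with $z+s\omega$ in place of $x^k$, for $0<s\le\ell$. Hence (Iii) gives
$$v(s)-V_{k-1}\le\varepsilon_ks\le\varepsilon_kR_z(v(s)).$$
Since $v$ takes every value in $(0,V_k]$, we obtain
$$\min\{V_k,t\}-\min\{V_{k-1},t\}\le\varepsilon_kR_z(t)\qquad\text{for all }t>0.$$
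This inequality is trivial when $V_k\le V_{k-1}$.

Take $K>\liminf R_z(t)/t$ and $k_0$ with $\sum_{k>k_0}\varepsilon_k<1/(2K)$. Choose $t>2V_{k_0}$ with $R_z(t)\le Kt$. Summation gives $V_k<t$ for all $k\ge k_0$. ∎

**Example 4.4.** Condition (Ix) cannot be omitted from the last assertion of Theorem 4.1. Take $C=(0,\infty)$ and $H=D_\varphi$, with the last function $\varphi$ of Example 4.2. Put $V=H(0,\cdot)$ and $M(a)=\sup_{b\ge a}V(b)/b$, so that $M(a)\to0$ as $a\to\infty$. With $\Delta=\varphi'(b)-\varphi'(a)$ and any numbers $\vartheta(a)\in(0,1)$, define $d$ by $d(a,a)=0$ and
$$\nabla_1d(b,a)=(1-\vartheta(a))\min\{\Delta,M(a)\}+\vartheta(a)\Delta .$$
This is a proximal distance.

We check (Iii). For $b\le a$ we have $\nabla_1d=\Delta$, and (2.1) applies. For $b>a$ we have $\nabla_1d\le\Delta$, so by (2.1) it suffices to consider $c=0$. The required inequality is then $b\,\nabla_1d(b,a)\ge V(b)-V(a)$. It holds because both $b\Delta$ and $bM(a)$ are at least $V(b)-V(a)$.

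Choose an increasing sequence $x^k\ge k+1$ with $M(x^k)\le2^{-k}$. Then choose $\vartheta$ so that $\vartheta(x^{k-1})[\varphi'(x^k)-\varphi'(x^{k-1})]\le2^{-k}$. The mapping $T(x)=e^{-x}$ is pseudomonotone, and $0$ is the only solution of the (VIP). With $\lambda_k\equiv1$, the sequence $x^k\to\infty$ satisfies (1.2) and (1.3), although $(O_0)$ holds.

### 4.2. Necessary conditions

Let $J$ be the rotation of the plane by a right angle.

**Theorem 4.5.** *Let $n\ge2$, and let $(d,H)\in\mathcal F(\bar C)$ have an essentially smooth kernel. Let $z\in\bar C$, $x^0\in C\setminus\{z\}$ and $I_z(x^0)<E_0<\infty$. In each of the following settings there is an unbounded run from $x^0$ with $E<E_0$.*

*a) $\lambda_k\equiv1$, and $T:\mathbb R^n\to\mathbb R^n$ is a suitable continuous mapping with $T(z)=0$ and $\langle T(x),x-z\rangle>0$ on $C\setminus\{z\}$.*

*b) $n=2$, $z\in C$, $T(x)=J(x-z)$, and $\{\lambda_k\}$ is a suitable, possibly unbounded, sequence.*

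*c) $n=2$, $z\in C$, $\lambda_k\equiv1$, and $T$ is the pseudomonotone mapping $\psi(x)J(x-z)$ on $C$, for a suitable smooth $\psi:C\to(0,\infty)$.*

*Proof.* The mapping will carry the iterates along each level set to a point where $\|x-z\|$ is nearly maximal. The errors are spent at those points.

Translate so that $z=0$. Put $f=h^*+h(0)$ and $\Omega=\operatorname{int}\operatorname{dom}f$. By [15, Theorem 26.5], $f$ is essentially smooth and strictly convex on $\Omega$, and $\nabla f:\Omega\to C$ is a homeomorphism with inverse $\nabla h$. Moreover $f(\nabla h(x))=H(0,x)$ and $\inf f=0$.

*Step 1: level sets.* For $t>0$ let $K_t=\{p\in\Omega:f(p)\le t\}$. On this convex set $\|\nabla f\|\le R_0(t)<\infty$, so essential smoothness shows that $K_t$ is closed. It has interior points, and by strict convexity it contains no line. Since $n\ge2$, its boundary $L_t=\{p\in\Omega:f(p)=t\}$ is a connected $C^1$ hypersurface.

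Let $p\in K_t$ with $\nabla f(p)\ne0$. By convexity, the ray from $p$ in the direction $\nabla f(p)$ meets $L_t$ at a point $q$ with

$$\|q-p\|\le\frac{t-f(p)}{\|\nabla f(p)\|},\qquad\|\nabla f(q)\|\ge\|\nabla f(p)\|. \tag{4.2}$$

In particular, $R_0(t)=\sup_{L_t}\|\nabla f\|$.

*Step 2: a path.* Since $1/R_0$ is monotone, we can choose levels $H(0,x^0)=t_0<t_1<\cdots\to\infty$ and points $P_j\in L_{t_j}$ with
$$\sum_{j\ge0}\frac{t_{j+1}-t_j}{\|\nabla f(P_j)\|}<E_0 .$$
The points $\nabla f(P_j)$ are then unbounded. Put $Q_0=\nabla h(x^0)$, and let $Q_{j+1}\in L_{t_{j+1}}$ be obtained from $P_j$ by (4.2). Then $\sum_j\|Q_{j+1}-P_j\|<E_0$.

Join $Q_j$ to $P_j$ by a simple rectifiable arc in $L_{t_j}$, possibly a single point. These arcs and the segments $[P_j,Q_{j+1}]$ form a simple path in $\Omega$.

*Step 3: subdivision.* Divide each arc and each segment into finitely many steps. List the division points as $p^0=Q_0,p^1,\dots$, and put $x^k=\nabla f(p^k)$ and $\Delta^k=p^k-p^{k-1}$. The $x^k$ are distinct, nonzero and unbounded. They have no cluster point in $C$, because $H(0,x^k)\to\infty$.

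For a step on a segment, put $w^k=0$. For a step on an arc, let $w^k$ be the projection of $-\Delta^k$ onto $(x^k)^\perp$. In the latter case convexity gives $\langle x^{k-1},\Delta^k\rangle\le0\le\langle x^k,\Delta^k\rangle$, so
$$\|w^k+\Delta^k\|\le\|\Delta^k\|\,\|x^k-x^{k-1}\|/\|x^k\|.$$
This is $o(\|\Delta^k\|)$, uniformly on each arc, as the mesh tends to zero. By (2.2), so is $\|\nabla_1d(x^k,x^{k-1})-\Delta^k\|$, on each arc and each segment. Every piece has finite length, so we can subdivide finely enough that $\Delta^k\to0$ and
$$\sum_k\|w^k+\nabla_1d(x^k,x^{k-1})\|<E_0 .$$
Choose $\delta_k>0$ so small that this inequality remains true after adding $\sum_k\delta_k\|x^k\|$ to its left side.

*Step 4: the mappings.* For a), put $u^k=w^k+\delta_kx^k$. Then $u^k\to0$ and $\langle u^k,x^k\rangle>0$. Take disjoint closed balls $B_k\subset C$ centred at $x^k$ on which $\langle u^k,\cdot\rangle>0$. Take continuous functions $\chi_k:\mathbb R^n\to[0,1]$ supported in $B_k$ with $\chi_k(x^k)=1$. With $X=\{x^k:k\ge1\}$, set
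$$T(x)=\sum_{k\ge1}\chi_k(x)u^k+\operatorname{dist}(x,X)\,x .$$
The series converges uniformly, $T(x^k)=u^k$, and $T$ has the properties stated in a). Defining $e^k$ by (1.2) gives $E<E_0$.

For b) and c), $f$ is coercive because $0\in C$, so each $L_{t_j}$ is a closed curve. In Step 2 choose the arc that runs in the direction $-J\nabla f$. For fine subdivisions we then have $w^k=\mu_kJx^k$ with $\mu_k\ge0$. In b), take $1/\lambda_k=\mu_k+\delta_k$. In c), take a smooth positive $\psi$ with $\psi(x^k)=\mu_k+\delta_k$, which is possible because $X$ is closed and discrete in $C$. In both cases
$$e^k/\lambda_k=w^k+\delta_kJx^k+\nabla_1d(x^k,x^{k-1}),$$
so $E<E_0$. Finally, a positive multiple of the monotone mapping $J$ is pseudomonotone. ∎

Theorems 4.1 and 4.5, together with Proposition 3.1 a), give the characterization.

**Corollary 4.6.** *Let $n\ge2$ and $z\in\bar C$, and let $(d,H)\in\mathcal F(\bar C)$ satisfy (Ix) and have an essentially smooth kernel. Then (1.3) implies (1.4) for all runs of all mappings with Minty point $z$ if and only if $(O_z)$ holds. For a Bregman distance and $x^0\ne z$,*
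$$\inf\{E:\text{ the run starts at }x^0\text{ and is unbounded}\}=I_z(x^0),$$
*where the infimum is over the same mappings and $\inf\emptyset=\infty$. Both statements remain true if only continuous mappings are allowed. If $n=2$ and $z\in C$, they remain true if only pseudomonotone mappings are allowed.*

## 5. PSEUDOMONOTONE MAPPINGS IN ODD DIMENSIONS

So far, the sufficient conditions have used pseudomonotonicity only through (H2). In odd dimensions it gives more.

### 5.1. A kernel built from nested balls

Let $n\ge2$. Fix a smooth curve $\sigma:\mathbb R\to S^{n-1}$ with $\sigma(s+\frac12)=-\sigma(s)$ that passes within $1/10$ of every point of the sphere. Fix a smooth $\beta:[0,\infty)\to[0,1)$ with $\beta=0$ on $[0,1]$ and $\beta(r)=1-r^{-2}$ for $r\ge2$. Put
$$\theta(r)=e^{r^3},\qquad\zeta(r)=-\int_0^r\beta(s)\,\sigma(\theta(s))\,ds .$$
The curve $\zeta$ is bounded. This follows from Dirichlet's test in the variable $\theta$, since $\sigma$ has a bounded primitive.

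Choose $K\ge1$ with $\|\zeta''(r)\|/(1-\beta(r))\le Kr^2\theta'(r)$ for all $r$, and define $F$ by
$$F(0)=0,\qquad F'(r)=r\exp\Big(K\int_0^rs^2\theta'(s)\,ds\Big).$$

Since $\|\zeta'\|<1$ and $\zeta$ is bounded, each $p\in\mathbb R^n$ determines a unique $\rho=\rho(p)\ge0$ with $\|p-\zeta(\rho)\|=\rho$. We set
$$f(p)=F(\rho(p)),\qquad h=f^*.$$
The sublevel sets of $f$ are nested balls whose centres oscillate rapidly. For $p\ne0$, implicit differentiation gives

$$\nabla f=\frac{F'(\rho)}{W}\,\omega,\qquad\omega=\frac{p-\zeta(\rho)}\rho,\qquad W=1-\beta(\rho)\langle\sigma(\theta(\rho)),\omega\rangle. \tag{5.1}$$

**Proposition 5.1.** *The functions $f$ and $h$ are finite, strictly convex and $C^2$ on $\mathbb R^n$. The function $D_h$ is a Bregman distance on $C=\mathbb R^n$, and it violates $(O_z)$ at every $z$.*

*Proof.* Differentiate $\|p+sv-\zeta(\rho)\|^2=\rho^2$ twice in $s$, at $p\ne0$. This gives $\dot\rho=\langle\omega,v-\zeta'\dot\rho\rangle$ and
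$$\frac{\langle\nabla^2f(p)v,v\rangle}{F'(\rho)}=\frac{\|v-\zeta'\dot\rho\|^2-\dot\rho^2}{\rho W}+\Big(\frac{F''}{F'}-\frac{\langle\omega,\zeta''\rangle}W\Big)\dot\rho^2 .$$
The first term is nonnegative, and it is positive if $\dot\rho=0$ and $v\ne0$. The coefficient in the second term is at least $1/\rho$, because $F''/F'=1/\rho+K\rho^2\theta'$ and $W\ge1-\beta$. Near the origin $f=F(\|p\|)$ is $C^2$, with $\nabla^2f(0)$ the identity.

Thus $\nabla^2f$ is positive definite everywhere. Since $f$ is superlinear, $\nabla f$ is a diffeomorphism of $\mathbb R^n$. This proves the claims on $h$. It also proves (Iiv), because $D_h(z,\nabla f(p))=h(z)+f(p)-\langle z,p\rangle$.

Taking $\omega=\sigma(\theta(r))$ in (5.1) gives $R_0(F(r))\ge r^2F'(r)$ for $r\ge2$. Therefore
$$\int_{F(2)}^\infty\frac{dt}{R_0(t)}\le\int_2^\infty\frac{dr}{r^2}<\infty .$$
By Remark 2.6, $(O_z)$ fails at every $z$. ∎

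### 5.2. Behaviour of the algorithm

**Theorem 5.2.** *Let $C=\mathbb R^n$ and $d=H=D_h$, with $h$ as above.*

*a) If $n=2$, some smooth pseudomonotone mapping with a unique zero has an unbounded run that satisfies (1.3), with $\lambda_k\equiv1$.*

*b) Let $n\ge3$ be odd. Let $T$ be pseudomonotone, satisfy (H3), have nonempty convex values and have a zero $z$. Then every run satisfying (1.3) is bounded and satisfies (1.4). If also $\sup\lambda_k<\infty$, the run converges to a zero of $T$.*

*Proof.* Part a) follows from Proposition 5.1 and Theorem 4.5 c). For b), Proposition 3.1 shows that it suffices to prove boundedness. Suppose that the run is unbounded.

*Step 1: a polygonal path.* Put $p^k=\nabla h(x^k)$ and
$$q^k=p^{k-1}+e^k/\lambda_k=p^k+u^k/\lambda_k.$$
Consider the path through $p^0,q^1,p^1,q^2,\dots$ Its *error segments* $[p^{k-1},q^k]$ have total length $E$. We call $[q^k,p^k]$ a *proximal segment*.

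For $y\in\mathbb R^n$ let $f_y=f-\langle y,\cdot\rangle$. Since $\nabla f_y(p^k)=x^k-y$, convexity gives

$$\langle u^k,x^k-y\rangle\ge0\ \Longrightarrow\ f_y\text{ is nonincreasing from }q^k\text{ to }p^k. \tag{5.2}$$

For $y=z$ this applies to every $k$. Since $f_z$ is coercive, it is unbounded above on the path.

*Step 2: thin shells.* Put $\Theta=\theta\circ F^{-1}$, and $\tau=\Theta\circ f_z$ where $f_z\ge0$. We have $\log F'(r)\ge\theta(r)-e$ for $r\ge1$. Hence, at the point $F(r)$, both $\Theta'=\theta'/F'$ and $(\log\Theta')'=O(r^2\theta'/F')$ are $o(1/r)$. Also $f_z-f=O(\rho)$, and in particular $f_z\ge F(\rho-1)$ for large $\rho$. The mean value theorem and (5.1) now give, as $\|p\|\to\infty$,

$$\tau=\theta(\rho)+o(1),\qquad\|\nabla\tau\|=(1+o(1))\,\theta'(\rho)/W. \tag{5.3}$$

For a large integer $j$ let $\Sigma_j=\{j\le\tau\le j+2\}$, and put
$$r_j=(\log j)^{1/3},\qquad\eta_j=\frac1{\theta'(r_j)}=\frac1{3j(\log j)^{2/3}},\qquad m_j=F'(r_{j-1}).$$
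On $\Sigma_j$ we have $r_{j-1}\le\rho\le r_{j+3}$ by (5.3), and $\rho^{-2}\le W\le2$. The definition of $F$ gives $\log(F'(r_{j+3})/m_j)=O((\log j)^{2/3})$. Consequently, on $\Sigma_j$,

$$\frac{m_j}2\le\|\nabla f\|\le m_j\sqrt j,\qquad p=\zeta(r_j)+r_j\omega+O(\eta_j), \tag{5.4}$$

and the oscillation of $f_z$ on $\Sigma_j$ is

$$F(r_{j+2})-F(r_j)\le2\eta_jm_j\sqrt j=o(m_j). \tag{5.5}$$

By (5.4), $\Sigma_j$ lies in an annulus of radius $r_j$ and width $O(\eta_j)$. So a segment contained in $\Sigma_j$ has length $O(\sqrt{r_j\eta_j})$, and $\omega$ varies by $o(1)$ along it.

The *$j$-th crossing* is the part of the path that ends at the first time when $\tau=j+2$ and begins at the last earlier time when $\tau=j$. It lies in $\Sigma_j$. Because $f_z$ does not increase on proximal segments, every proximal segment that overlaps the crossing is contained in it.

Let $E_j$ be the length of the parts of error segments within this crossing. Fix $\delta\in(0,1/4)$ such that $\|\sigma(s)-\sigma(s')\|\le1/10$ whenever $|s-s'|\le2\delta$. We claim that, for all large $j$,

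$$E_j\ge\delta\eta_j/100. \tag{5.6}$$

The crossings with $j$ even do not overlap, and $\sum_{j\text{ even}}\eta_j=\infty$. So (5.6) contradicts (1.3), and it remains to prove (5.6).

*Step 3: a spherical cap that is expensive to leave.* Let $\mu=m_j/10$. By Lemma 2.2 there is $\nu\in S^{n-1}$ such that $\alpha\nu\in T(y)$ for $y=z+\mu\nu$ and some $\alpha$. Since $z$ is a Minty point, $\alpha\ge0$.

If $p^k\in\Sigma_j$ and $\langle\omega(p^k),\nu\rangle\ge1/4$, then (5.1) and (5.4) give
$$\langle\nu,x^k-y\rangle\ge m_j/8-m_j/10-\|z\|>0 .$$
Pseudomonotonicity then yields $\langle u^k,x^k-y\rangle\ge0$, so (5.2) applies to this $y$.

Suppose that during the crossing $\langle\omega,\nu\rangle$ is at least $3/4$ at some time and at most $1/2$ later. Consider the subpath from the former time to the next time when $\langle\omega,\nu\rangle=1/2$. By Step 2, each proximal segment overlapping this subpath ends at a point of $\Sigma_j$ with $\langle\omega,\nu\rangle\ge1/4$. So $f_y$ does not increase on these segments.

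On the other hand, $f_y=f_z-\mu\langle\nu,\cdot\rangle$. By (5.4) and (5.5), its net increase along the subpath is at least
$$\mu\,(r_j/4-o(1))-o(m_j)\ge m_j$$
for large $j$. This increase must occur on error segments, where $\|\nabla f_y\|\le2m_j\sqrt j$. Hence $E_j\ge1/(2\sqrt j)$, which implies (5.6).

*Step 4: a cheap crossing must leave the cap.* Choose $s_1\in[j,j+1)$ with $\|\sigma(s_1)-\nu\|\le1/10$. Put $s_2=s_1+\frac12$, $\nu_1=\nu$ and $\nu_2=-\nu$.

For $i=1,2$, let $\Gamma_i$ be the part of the crossing that ends when $\tau$ first equals $s_i+\delta$ and begins at the last earlier time when $\tau=s_i$. Then $\Gamma_1$ precedes $\Gamma_2$. By (5.3) and the choice of $\delta$, we have $\|\sigma(\theta(\rho))-\nu_i\|\le1/5$ on $\Gamma_i$.

Suppose first that, for some $i$, $\|\omega-\nu_i\|\ge2/5$ throughout $\Gamma_i$. Then $\|\omega-\sigma(\theta(\rho))\|\ge1/5$ there, so $W\ge1/50$, and (5.3) gives $\|\nabla\tau\|\le100/\eta_j$. Along $\Gamma_i$ the function $\tau$ rises by $\delta$, and it can rise only on error segments. This gives (5.6).

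Otherwise $\langle\omega,\nu\rangle>3/4$ somewhere on $\Gamma_1$, and $\langle\omega,\nu\rangle<0$ somewhere on $\Gamma_2$. Then Step 3 gives (5.6). ∎

## 6. CONCLUSIONS AND FUTURE WORK

- For Bregman distances in dimension $n\ge2$, the Osgood condition decides whether (1.4) can be deleted for all mappings with a given Minty point. The integral (1.5) is the critical total error. No weaker condition on the distance can therefore suffice in an argument that uses only the Minty inequality at that point.
- For pseudomonotone mappings the same condition is exact in the plane at interior solutions, and it is not necessary in odd dimensions $n\ge3$. We have not decided necessity in even dimensions $n\ge4$, where Lemma 2.2 fails, or at boundary solutions in the plane, where the level curves are not closed.
- The monotone example in Theorem 4.5 b) may need unbounded parameters $\lambda_k$. The exact condition for maximal monotone mappings with bounded parameters is not determined here.

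## REFERENCES

[1] A. Auslender and M. Teboulle, Interior projection-like methods for monotone variational inequalities. *Math. Program.* **104** (2005) 39–68.

[2] A. Auslender and M. Teboulle, Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.* **16** (2006) 697–725.

[3] A. Auslender, M. Teboulle and S. Ben-Tiba, Interior proximal and multiplier methods based on second order homogeneous kernels. *Math. Oper. Res.* **24** (1999) 645–668.

[4] I. Bihari, A generalization of a lemma of Bellman and its application to uniqueness problems of differential equations. *Acta Math. Acad. Sci. Hungar.* **7** (1956) 81–94.

[5] J. Bolte, A. Daniilidis, O. Ley and L. Mazet, Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. *Trans. Amer. Math. Soc.* **362** (2010) 3319–3363.

[6] J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization. *Math. Program.* **195** (2022) 553–603.

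[7] J.M.M. Brito, F. Lara and J. Yuan, Beyond monotone operators: Zarantonello-type surjectivity theorems and the proximal point algorithm. Preprint arXiv:2611.23997 (2026).

[8] R. Burachik and J. Dutta, Inexact proximal point methods for variational inequality problems. *SIAM J. Optim.* **20** (2010) 2653–2678.

[9] J. Eckstein, Approximate iterations in Bregman-function-based proximal algorithms. *Math. Program.* **83** (1998) 113–123.

[10] F. Facchinei and J.S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, New York (2003).

[11] A. Kaplan and R. Tichatschke, On inexact generalized proximal methods with a weakened error tolerance criterion. *Optimization* **53** (2004) 3–17.

[12] J. Milnor, Analytic proofs of the "hairy ball theorem" and the Brouwer fixed point theorem. *Amer. Math. Monthly* **85** (1978) 521–524.

[13] E.A. Papa Quiroz, L. Mallma Ramirez and P.R. Oliveira, An inexact algorithm with proximal distances for variational inequalities. *RAIRO Oper. Res.* **52** (2018) 159–176.

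[14] D. Reem and S. Reich, Solutions to inexact resolvent inclusion problems with applications to nonlinear analysis and optimization. arXiv:1610.01871 (2016).

[15] R.T. Rockafellar, *Convex Analysis*. Princeton University Press (1970).

[16] R.T. Rockafellar, Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.* **14** (1976) 877–898.

[17] M.V. Solodov and B.F. Svaiter, An inexact hybrid generalized proximal point algorithm and some new results on the theory of Bregman functions. *Math. Oper. Res.* **25** (2000) 214–230.

[18] L. Yang and K.-C. Toh, Inexact Bregman proximal gradient method and its inertial variant with absolute and partial relative stopping criteria. *Math. Oper. Res.*, doi:10.1287/moor.2023.0328; arXiv:2109.05690.
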